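# A Cut Embedding for Cost-Distance and Non-Uniform Buy-at-Bulk Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study network design with economies of scale that differ from edge to edge. A *network* is a connected undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, a set $S$ of $k\ge2$ terminals, and, for each edge, a non-decreasing subadditive cost function $g_e$ with $g_e(0)=0$. A *demand* is a map $b:V\to\mathbb Z^q$ that vanishes outside $S$ and sums to zero. Its $i$th coordinate gives the supplies of commodity $i$, which may have many sources and many sinks.

A flow $f$ assigns a vector in $\mathbb R^q$ to each (arbitrarily oriented) edge. It routes $b$ if its net outflow at each $v$ is $b(v)$, and it costs $\sum_e g_e(\|f(e)\|)$. Here $\|\cdot\|$ is any norm that is at least $1$ on non-zero integer vectors. The $\ell_1$ norm gives the usual total load, and $\ell_\infty$ models traffic scenarios that occur at different times. Let $\mathrm{OPT}(b)$ be the minimum cost of routing $b$, and let $b(U)=\sum_{v\in U}b(v)$. **Throughout, an integer $D\ge2$ is given, and all demands satisfy $\|b(U)\|\le D$ for every $U\subseteq V$.** For the $\ell_1$ norm it suffices that the total supply is at most $D$.

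The COST-DISTANCE problem is the case of one commodity, one sink, and $g_e(y)=c(e)+y\,\ell(e)$ for $y>0$. Meyerson, Munagala, and Plotkin [17] gave a randomized $O(\log k)$-approximation for it, which Chekuri, Khanna, and Naor [7] derandomized using a linear program. When each commodity is a *pair*, with one source and one sink, we get non-uniform buy-at-bulk. Following [4, 5], Gholami and Hajiaghayi [12] obtained an $O(\log h)$-approximation for $h$ pairs by LP rounding. They also showed that the LP of [7] has a logarithmic gap. Andrews [1] proved $\Omega(\log^{1/2-\epsilon}n)$ hardness for pairs, unless NP has randomized quasi-polynomial algorithms.

The *uniform* case, where all $g_e$ are multiples of one function, is understood in a stronger sense. There $G$ can be replaced by a random tree, chosen before the demand is known, at an expected loss of $O(\log n)$ [2, 10]. On a tree the optimum is given by a formula, with one term for the cut defined by each edge. Fast algorithms, dynamic algorithms, and algorithms for arbitrary demands and norms all follow from this formula.

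Trees fail for non-uniform costs, already on a square. Let $D=K^2$. Give the two horizontal edges a fixed charge of $1$, and the two vertical edges a price of $1/K$ per unit. In any tree on these vertices, either the paths of the two horizontal pairs meet, or those of the two vertical pairs do. Suppose that the tree never underestimates costs. In the first case the horizontal pairs cost at least $K$ in total at size $D$, rather than $2$. In the second, the vertical pairs cost at least $1$ at size $1$, rather than $2/K$. So a random tree loses a factor $\Omega(\sqrt D)$. We show that the formula survives even though the tree does not.

**Cut Embeddings:** A *cut function* has the form $\Phi(b)=\sum_{U\subseteq V}\psi_U(\|b(U)\|)$, where each $\psi_U$ is concave and non-decreasing and $\psi_U(0)=0$. A *cut embedding* with *distortion* $\alpha$ is a random cut function, independent of the demand, such that for every demand $b$,
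$$\mathrm{OPT}(b)\le\Phi(b)\ \text{ always},\qquad \mathbf E\,\Phi(b)\le\alpha\cdot\mathrm{OPT}(b).$$

**Results:** Every network has a cut embedding with distortion $O(\log k\log D)$, together with an explicit rule that routes $b$ at cost at most $\Phi(b)$ (Theorem 2.1). For $D\le n$, distortion $\Omega(\log n\log D)$ is necessary on some $n$-vertex networks with COST-DISTANCE edge costs (Theorem 4.1). For polynomially bounded demands the worst-case distortion is therefore $\Theta(\log^2n)$. The embedding has the following consequences.

- There is a deterministic $O(\log k\log D)$-approximation for the general problem above, with any number of commodities, sources and sinks, and any efficiently computable norm.
- For the $\ell_1$ norm, edge capacities with the same expected ratio can be found in expected time $O((m+N)\log^2n\log D)$, where $b$ has $N$ non-zero entries.
- For pairs and the $\ell_1$ norm, an expected ratio of $O(\log n\log D)$ can be maintained under insertions and deletions by an oblivious adversary. The worst-case update time and the amortized rerouting are $O(\log n\log D)$.

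For pairs given in advance, the ratio of [12] is better than ours and does not depend on $D$. We know of no earlier polylogarithmic guarantee for the general problem, and of none for non-uniform pairs in near-linear time or with polylogarithmic update time. Insertions alone were treated in [9]. The closest earlier embeddings are the hop-constrained tree embeddings of [13, 19], which treat one hop bound at a time. Chekuri and Jain [6] used embeddings of this kind to round an LP for pairs, with ratio $O(\log D\log^3n\log h)$.

**Approach:** The matching graph of [7, 17] prices the movement of weight $w$ in the metric $c+w\ell$. We decompose each of these metrics as in [3, 10], which gives one routing for every power of two $w$. The difference between consecutive routings is a sum of four-sided cycles. A cycle with much flow can pay its fixed charges, and a cycle with little flow can pay for the distance travelled. Switching exactly the cycles of the first kind yields one flow for which both costs are paid.

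The cycles come from the prism construction of algebraic topology. Cancellation between consecutive distance scales of one metric is familiar from oblivious routing with linear costs [18]. The lower bound imposes the expander obstruction of [16] at $\Omega(\log D)$ weights on the same edges.

## 2 The Embedding

An edge with $g_e(1)=0$ is free at every load, so we contract all such edges. Let $d_w$ be the shortest path metric for the edge lengths $g_e(w)$. Monotonicity and subadditivity give $d_w\le d_{2w}\le2d_w$ and
$$g_e(y)\le(1+y/w)\,g_e(w),\qquad \min\{1,y/w\}\,g_e(w)\le2g_e(y).\tag{1}$$
Let $W=\{1,2,4,\dots,\bar w\}$, where $\bar w$ is the least power of two greater than $2D$. A *scale* $r$ is any number $2^i$ with $i\in\mathbb Z$.

**Centers:** Choose $\beta$ uniformly from $[1/2,1)$. Independently, choose a random order $\pi$ of $S$ such that
$$\Pr[t\text{ is the first element of }X]=O(1/|X|)\qquad\text{for all }t\in X\subseteq S.\tag{2}$$
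A uniformly random order is one example. For $w\in W\cup\{2\bar w\}$, let $z_{w,r}(v)$ be the first terminal $t$ with $d_w(v,t)\le\beta r$, or $\bot$ if there is none. For a terminal $u$, the center $z_{w,r}(u)$ is $u$ when $r$ is small, and is the first terminal $t_0$ of $\pi$ when $r$ is large.

**Cells:** For $w\in W$, the *label* of $v$ at $(w,r)$ is
$$(s,s',t,t')=\big(z_{w,r}(v),\ z_{w,2r}(v),\ z_{2w,r}(v),\ z_{2w,2r}(v)\big).$$
The label is *trivial* if $s=s'$ and $t=t'$. A *cell* $\sigma$ is the non-empty set of all terminals having a given non-trivial label at a given pair $(w_\sigma,r_\sigma)$. Cells from different pairs are regarded as distinct. As $r$ grows, a center can only move earlier in $\pi$. Hence a terminal lies in at most $2k|W|$ cells. Define the cut function
$$\Phi(b)=32\sum_\sigma r_\sigma\min\Big\{1,\frac{\|b(\sigma)\|}{w_\sigma}\Big\}.\tag{3}$$

**Links:** We route on an auxiliary multigraph with vertex set $S$. It has one *link* for each pair of distinct terminals and each weight in $W\cup\{2\bar w\}$. Write $[s,t]_w$ for one unit of flow from $s$ to $t$ on the link of weight $w$. Thus $[t,s]_w=-[s,t]_w$, and we set $[s,s]_w=0$. A cell at $(w,r)$ with label $(s,s',t,t')$ defines the circulation
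$$Q_\sigma=[s,s']_w+[s',t']_w-[t,t']_{2w}-[s,t]_w.$$
The links in this expression are the *sides* of $\sigma$. There are at most four, counted with multiplicity. For a trivial label the expression is zero.

Each link $p$ that is a side of some cell is realized by a fixed walk in $G$. Take a cell $\sigma$ of least scale that has $p$ as a side, and a terminal $u\in\sigma$. Both ends of $p$ are centers of $u$. Join each to $u$ by a shortest path in the metric that defines that center. Let $w_p$ be the weight of $p$, and let $L(p)$ be the length of this walk under $g_e(w_p)$. Each of the two paths has length at most $2r_\sigma$ at a weight that is at least $w_p$. Therefore
$$L(p)\le4r_\sigma\ \text{ and }\ w_p\ge w_\sigma\qquad\text{for every cell }\sigma\text{ with side }p.\tag{4}$$

Nothing so far depends on the demand. Given $b$, declare each cell *heavy* or *light*. It must be heavy if $\|b(\sigma)\|\ge w_\sigma$, and light if $\|b(\sigma)\|<w_\sigma/2$. In between, either choice is allowed. Let $\lambda(p)$ be the sum of $\|b(\sigma)\|$ over the light cells with side $p$, counted with multiplicity. Set
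$$\mathrm{cap}(p)=\begin{cases}\lambda(p)&\text{if $p$ is a side of a heavy cell,}\\0&\text{otherwise.}\end{cases}$$
Thus the heavy cells decide which links are opened, and the light cells decide their capacities. The capacity $y(e)$ of an edge is the sum of $\mathrm{cap}(p)$ over all traversals of $e$ by the walks.

LEMMA 2.1. *The demand $b$ is routed by an integral flow $f$ with $\|f(e)\|\le y(e)$ for all $e$, and $\sum_e g_e(y(e))\le\Phi(b)$.*

*Proof.* For a terminal $u$, let $\gamma_w(u)=\sum_r[z_{w,r}(u),z_{w,2r}(u)]_w$. This finite sum is a unit flow from $u$ to $t_0$. Add up $Q_\sigma$ over the cells of weight $w$ that contain $u$. The first terms give $\gamma_w(u)$ and the third terms give $-\gamma_{2w}(u)$. Including the trivial labels changes nothing, and then the second and fourth terms telescope over $r$ to $[t_0,t_0]_w-[u,u]_w=0$. Summing also over $w\in W$ gives
$$\sum_{\sigma\ni u}Q_\sigma=\gamma_1(u)-\gamma_{2\bar w}(u).$$
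Multiply by $b(u)$, sum over $u$, and separate the heavy cells from the light ones. We obtain two expressions for one vector-valued flow on the links:
$$x\;=\;\sum_ub(u)\gamma_1(u)-\sum_{\sigma\text{ heavy}}b(\sigma)Q_\sigma\;=\;\sum_ub(u)\gamma_{2\bar w}(u)+\sum_{\sigma\text{ light}}b(\sigma)Q_\sigma.\tag{5}$$
The flow $x$ is integral. It routes $b$, because each $Q_\sigma$ is a circulation and $b(V)=0$.

The first expression controls the support of $x$. Its first sum equals $\sum b(\sigma)[s,s']_1$, taken over the cells of weight $1$. Such a cell is heavy whenever $b(\sigma)\ne0$. Hence $x$ is supported on sides of heavy cells.

The second expression controls the size of $x$. Its first sum equals $\sum b(\sigma)[t,t']_{2\bar w}$, taken over the cells of weight $\bar w$. These cells are all light, since $D<\bar w/2$, so this sum cancels the third terms of their circulations. The triangle inequality now gives $\|x(p)\|\le\lambda(p)$.

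Together these facts give $\|x(p)\|\le\mathrm{cap}(p)$. Sending each $x(p)$ along the walk of $p$ produces $f$. By subadditivity, (1) and (4),
$$\sum_eg_e(y(e))\le\sum_{p\text{ side of a heavy cell}}L(p)\Big(1+\frac{\lambda(p)}{w_p}\Big)\le\sum_{\sigma\text{ heavy}}16r_\sigma+\sum_{\sigma\text{ light}}16r_\sigma\frac{\|b(\sigma)\|}{w_\sigma}.$$
A heavy cell has $\|b(\sigma)\|\ge w_\sigma/2$ and a light cell has $\|b(\sigma)\|<w_\sigma$. So the right side is at most $\Phi(b)$. □

LEMMA 2.2. *For every demand $b$, $\mathbf E\,\Phi(b)=O(\log k\log D)\cdot\mathrm{OPT}(b)$.*

*Proof.* We first recall the calculation of [10]. Fix $w$ and an edge $e=uv$, and list the terminals as $t_1,\dots,t_k$ by increasing $d_w$-distance from $\{u,v\}$. Suppose that $z_{w,r}(u)\ne z_{w,r}(v)$. Let $t_i$ be the first terminal in $\pi$ that is within $\beta r$ of $\{u,v\}$. Then $t_i$ precedes $t_1,\dots,t_{i-1}$ in $\pi$, and $\beta r$ lies in the interval $I_i$ between $d_w(t_i,u)$ and $d_w(t_i,v)$. We have $\sum_rr\Pr[\beta r\in I_i]=2|I_i|\le2g_e(w)$. By (2) and independence,
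$$\sum_rr\Pr[z_{w,r}(u)\ne z_{w,r}(v)]\le\sum_iO(1/i)\,g_e(w)=O(\log k)\,g_e(w).$$
Apply this to the four entries of a label, using $g_e(2w)\le2g_e(w)$. For every $w\in W$,
$$\sum_rr\Pr[u\text{ and }v\text{ have different labels at }(w,r)]=O(\log k)\,g_e(w).\tag{6}$$

Now let $f$ be any flow that routes $b$. The labels at $(w,r)$ partition $V$. For a cell $\sigma$, the vector $b(\sigma)$ is the net flow out of the part containing $\sigma$. Each edge leaves at most two parts, so
$$\sum_{\sigma\text{ at }(w,r)}\min\Big\{1,\frac{\|b(\sigma)\|}w\Big\}\le2\sum_{e\text{ joining different parts}}\min\Big\{1,\frac{\|f(e)\|}w\Big\}.$$
Multiply by $r$, sum over $r$, and take expectations. By (6) and the second inequality of (1), the result is $O(\log k)\sum_eg_e(\|f(e)\|)$. There are $O(\log D)$ weights $w$. □

**Derandomization:** Condition (2) needs only limited independence, as in [14]. Identify $S$ with a subset of $\mathbb F_P$ for a prime $k\le P\le2k$. Order the terminals by their values in $\{0,\dots,P-1\}$ under a random polynomial of degree at most four, breaking ties in a fixed way.

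Given that $t$ has value $i$, the number of elements of $X$ with a smaller value is a sum of 4-wise independent indicators, with mean $\nu=(|X|-1)i/P$. Its fourth central moment is at most $\nu+3\nu^2$, so it is zero with probability at most $\min\{1,4/\nu^2\}$. Averaging over $i$ gives (2).

There are at most $P^5$ such orders. Moreover, the centers change at only one value of $\beta$ for each positive distance $d_w(v,t)$. We can therefore list all outcomes with their probabilities. Here and below, algorithms are given the values of the $g_e$ at powers of two up to $2\bar w$, as rational numbers.

THEOREM 2.1. *For integer demands with $\|b(U)\|\le D$ for all $U$, formula (3) is a cut embedding with distortion $O(\log k\log D)$. Its cells and links do not depend on the demand, the number of commodities, or the norm. The distribution can be chosen to have polynomial support, and can then be listed deterministically in time polynomial in the input size and $\log D$.*

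## 3 Algorithms

Given $b$, we list the distribution, choose the outcome with the least $\Phi(b)$, and apply Lemma 2.1.

THEOREM 3.1. *For any norm that can be evaluated in polynomial time, there is a deterministic polynomial time $O(\log k\log D)$-approximation algorithm for routing an integer demand, with any number of commodities, sources and sinks.*

For the rest of this section the norm is $\ell_1$. If the commodities are pairs, then $\|b(\sigma)\|$ is the total size of the pairs that $\sigma$ separates. Thus $\mathbf E\,\Phi$ is an explicit monotone submodular function of the set of pairs, and it approximates the optimum within $O(\log k\log D)$ on all sets of total size at most $D$.

**Fast Construction:** We now take $\pi$ uniformly random. Arithmetic, rounding to a power of two, and evaluating $g_e$ count as unit time. As in [15], we find centers using Cohen's least-element lists [8]. The list of $v$ at weight $w$ contains each terminal that is strictly closer to $v$ than all terminals before it in $\pi$. For one weight, Cohen's algorithm computes all lists and their distances in expected time $O(m\log^2n)$. For each terminal it also builds a shortest path tree on the vertices whose lists contain that terminal.

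LEMMA 3.1. *In expected time $O(m\log^2n\log D)$ one can sample a cut embedding (3) with distortion $O(\log k\log D)$ in which each terminal lies in at most $\Lambda=O(\log n\log D)$ cells. Each walk is represented by two paths to the roots of stored trees, and these trees have total size $O(n\Lambda)$.*

*Proof.* Every center of $v$ at weight $w$ is on the corresponding list. So the number of cells containing a terminal is at most twice the total length of its lists.

Sort the terminals by distance from $v$. Each list entry precedes, in $\pi$, all terminals before it in this sorted order. These events are independent and have probabilities $1,\frac12,\dots,\frac1k$. Hence the length $Z$ of a list satisfies $\mathbf E\,2^Z\le\prod_i(1+1/i)=k+1$. By convexity, the same bound holds for the average length of the lists of $v$ over all weights.

By Markov's inequality, with probability at least $1/2$ this average is at most $\log_2(2n(k+1))$ for every $v$. We resample until that happens, which at most doubles $\mathbf E\,\Phi(b)$. The cells and their sides are then found by merging lists and sorting labels. The two paths in a walk join a terminal to two of its centers, so they lie in the stored trees. □

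Given $b$ with $N$ non-zero entries, we compute every $\|b(\sigma)\|$ and the flow (5) in time $O((n+N)\Lambda)$, treating one commodity at a time. The edge capacities then follow by taking subtree sums in the stored trees.

THEOREM 3.2. *For the $\ell_1$ norm, edge capacities that support $b$ and have expected cost $O(\log k\log D)\cdot\mathrm{OPT}(b)$ can be computed in expected time $O((m+N)\log^2n\log D)$. The routing is returned as a flow on links.*

**Changing Demands:** Let $S=V$, and let pairs with positive integer sizes arrive and depart, starting from none. We store $\|b(\sigma)\|$ and the status of each cell. For each link we store $\lambda(p)$ and the number of heavy cells having it as a side. A light cell turns heavy when its load reaches $w_\sigma$. A heavy cell turns light when its load drops below $w_\sigma/2$. The solution is kept as capacities and routes on links, each of which stands for its fixed walk in $G$.

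THEOREM 3.3. *Suppose that the updates are independent of the random choices, and that the total size of the pairs present never exceeds $D$. After the preprocessing of Lemma 3.1, one can maintain link capacities and one route per pair with the following properties.*

*(a) At each time the expected cost is $O(\log n\log D)$ times the current optimum.*

*(b) An update takes $O(\Lambda)$ time in the worst case, and a route can be reported in $O(\Lambda)$ time.*

*(c) The total size of the rerouted pairs, summed over all updates, is at most $4\Lambda$ times the total size of the updates.*

*Proof.* The status rule is one that Lemma 2.1 allows, which gives (a). An update affects at most $2\Lambda$ cells and their sides.

Consider a pair $(u,v)$. By (5), its coordinate of $x$ is its size times an integral unit flow from $u$ to $v$. This flow uses $O(\Lambda)$ links. It is determined by $\gamma_1(u)$, $\gamma_1(v)$, and the status of the cells that separate $u$ from $v$. We route the pair on a path in its support, found by a fixed search rule. Since $\|x(p)\|_1\le\mathrm{cap}(p)$, these routes together respect the capacities. This gives (b).

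A route changes only when a cell separating its ends changes status. At such a change, the pairs separated by $\sigma$, other than the pair being updated, have total size less than $w_\sigma$. Since the previous change, or since the start, the load of $\sigma$ has moved by at least $w_\sigma/2$. So the rerouted size is at most twice the total movement of all cell loads. An update moves at most $2\Lambda$ loads, each by its own size, which gives (c). □

## 4 A Matching Lower Bound

We construct a network in which every vertex is a terminal. The only demands needed are single pairs. Let $2\le D\le n$. We may assume that $n$ is large, since a single edge already requires distortion $1$. For a small constant $\epsilon>0$, set
$$J=\lfloor\epsilon\log_2D\rfloor,\qquad A=2^{J+10},\qquad a_j=2^{j+4},\quad h_j=2^{J-j+4}\quad(0\le j\le J).$$
Thus $a_jh_j=A/4$. Let $M$ be an even integer between $\sqrt n$ and $\sqrt n+2$. All rectangles below are closed and axis-parallel.

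**Punctures:** For $y=1,\dots,A$, let $\xi_y$ be $A$ times the fractional part of $y\sqrt2$. Call the point $(\xi_y,y-\frac12)$ a *puncture*. No puncture lies on a line of the integer grid.

LEMMA 4.1. *For each $j$, every $a_j\times h_j$ rectangle contains at most one puncture, and every $30a_j\times30h_j$ rectangle inside $[0,A]^2$ contains at least three.*

*Proof.* The punctures are the points in $[0,A]^2$ of a translate of the lattice $\{(A(y\sqrt2-z),y):y,z\in\mathbb Z\}$. For $y\neq0$ and $z$ nearest to $y\sqrt2$, the inequality $|2y^2-z^2|\ge1$ gives $|y\sqrt2-z|>1/(4|y|)$. So the coordinates of a lattice vector with $y\ne0$ have product greater than $A/4=a_jh_j$ in absolute value. A non-zero vector with $y=0$ has length at least $A>a_j$. This proves the first claim.

Divide the coordinates by $a_j$ and $h_j$. The lattice now has determinant $4$, and its non-zero vectors are longer than $1$. The lengths of the two vectors of a reduced basis have product at most $4\cdot2/\sqrt3<5$. Both are therefore shorter than $5$, so every open disc of radius $5$ contains a lattice point. A square of side $30$ contains three disjoint such discs. □

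**The Network:** Let $\tau_1,\dots,\tau_A$ be independent uniformly random perfect matchings of $[M]$, viewed as involutions. The vertex set is $\{0,\dots,A\}^2\times[M]$, which has at most $n$ elements. The $M$ vertices above a point of the base grid form its *fiber*. There are two kinds of edges.

- A horizontal edge joins $(x-1,y,i)$ to $(x,y,i)$. It costs $1$ at any positive load.
- A vertical edge joins $(x,y-1,i)$ to $(x,y,i)$ if $x<\xi_y$, and to $(x,y,\tau_y(i))$ if $x>\xi_y$. It costs $2^{-J}$ per unit of load.

A walk in the base grid has a unique lift from each vertex above its starting point. At weight $4^j$, a horizontal edge has length $1$ and a vertical edge has length $a_j/h_j$. So at this weight an $a_j\times h_j$ rectangle is a square of side $a_j$.

LEMMA 4.2. *For each $j$ and any choice of the matchings, the average $d_{4^j}$-distance between two vertices of a fiber is $\Omega(2^j\log M)$.*

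*Proof.* Write $a=a_j$ and $h=h_j$. Consider the $a\times h$ rectangles of the grid with corners in $\frac a2\mathbb Z\times\frac h2\mathbb Z$. A *sheet* is a connected component of the subgraph above one of them.

Inside such a rectangle, all vertical edges between two consecutive rows apply the same permutation of $[M]$, except in the one gap that may contain a puncture. That gap joins the horizontal lines $i$ and $\tau_y(i)$ below it to the same two lines above it. Hence a sheet has at most two vertices in each fiber.

A rectangle meets at most $25$ rectangles. Suppose that sheets above $R$ and $R'$ meet. By lifting a path in $R\cap R'$, we see that they meet above any chosen grid point of $R\cap R'$. So a sheet above $R$ meets at most two sheets above $R'$, and at most $50$ sheets in all.

Every path of length at most $a/2$ lies in a sheet, and every edge has length at most $a/16$. For an integer $t\ge1$, a path of length at most $ta$ therefore splits into at most $4t+1$ subpaths, each inside a sheet. A vertex lies in at most nine sheets. It is thus within distance $ta$ of at most $18\cdot50^{4t}$ vertices of any fiber. This is at most $M/2$ for some $t=\Omega(\log M)$. □

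For $U\subseteq V$, let $X(U)$ and $Y(U)$ be the numbers of horizontal and vertical edges leaving $U$. For $o\in\{0,\dots,A/2\}^2$, let $\mu_o(U)$ be the probability that $U$ separates two independent uniform vertices of the fiber of $o$. Put $\mu(U)=\sum_o\mu_o(U)$.

We use a standard fact about random regular graphs, which follows for example from [11]. For some constant $\eta>0$, the union of three independent uniform perfect matchings of $[M]$ is an *expander* with probability $1-M^{-\Omega(1)}$. This means that every $I\subseteq[M]$ is left by at least $\eta\min\{|I|,M-|I|\}$ edges.

LEMMA 4.3. *The matchings can be chosen so that the network is connected and, for all $U\subseteq V$ and $0\le j\le J$,*
$$M\mu(U)=O\big(2^jX(U)+2^{J-j}Y(U)\big).$$

*Proof.* Fix $j$ and $o$. The $30a_j\times30h_j$ block with lower left corner $o$ lies in the grid. Divide it into $a_j\times h_j$ tiles. By Lemma 4.1 we can choose three punctures in the block, each alone in its tile.

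For each of them, define a closed walk from $o$ along tile boundaries. It goes right and then up to the lower left corner of the puncture's tile, circles that tile, and returns to $o$ the way it came. Suppose that the puncture is $(\xi_y,y-\frac12)$. The left and right sides of its tile apply the same permutations, except in gap $y$. Hence the lift starting at $(o,i)$ ends at $(o,\theta^{-1}\tau_y\theta(i))$, where the permutation $\theta$ depends only on the $\tau_{y'}$ with $y'<y$.

The three punctures have distinct values of $y$. Revealing the $\tau_y$ in increasing order shows that the three matchings $\theta^{-1}\tau_y\theta$ are independent and uniform. There are $O(n^{3\epsilon})$ choices of $(j,o)$. For small enough $\epsilon$, we can therefore fix the matchings so that every one of these triples is an expander. In particular the network is connected.

Apply expansion to the part of the fiber of $o$ that lies in $U$. At least $\eta M\mu_o(U)/2$ lifts of the three walks start in $U$ and end outside it, and each of these contains an edge leaving $U$. Each walk uses a base edge at most twice, so an edge of the network lies on at most six lifts. Hence $\Omega(M\mu_o(U))$ edges leaving $U$ lie above the tile boundaries of this block.

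Now sum over $o$. A horizontal edge lies above these boundaries for $O(a_j)$ choices of $o$, and a vertical edge for $O(h_j)$ choices. □

THEOREM 4.1. *For all $n\ge D\ge2$ there is a network with at most $n$ vertices, all of them terminals, on which every cut embedding has distortion $\Omega(\log n\log D)$. Each edge has either a fixed charge or a linear cost, and the bound holds even if the only demands are single pairs of size at most $D$.*

*Proof.* Consider a cut embedding with distortion $\alpha$, and write its expectation as $\sum_U\psi_U(|b(U)|)$. We may omit $U=\emptyset$ and $U=V$. The remaining $\psi_U$ are finite, concave and non-decreasing.

Since the edge costs are concave, the optimum for a pair $(u,v)$ of size $w$ is $d_w(u,v)$. Indeed, an acyclic flow has $|f(e)|\le w$, and so pays at least $g_e(w)|f(e)|/w$ on each edge. Thus for integers $1\le w\le D$,
$$d_w(u,v)\le\sum_{U\text{ separating }u,v}\psi_U(w)\le\alpha\,d_w(u,v).\tag{7}$$
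Average the left inequality over the fiber of each $o$, with $w=4^j$, and apply Lemma 4.2. Dividing by $2^j$ and summing over $o$ and $j$ gives
$$\sum_U\mu(U)\sum_{j=0}^J2^{-j}\psi_U(4^j)=\Omega\big((J+1)A^2\log M\big).\tag{8}$$

We claim that for every $U$ and every concave non-decreasing $\psi$ with $\psi(0)=0$,
$$M\mu(U)\sum_{j=0}^J2^{-j}\psi(4^j)=O\big(\psi(4^J)X(U)+2^J\psi(1)Y(U)\big).\tag{9}$$
On the points $1,4,\dots,4^J$, the function $\psi$ agrees with a non-negative combination of the functions $w\mapsto\min\{w,4^i\}$ for $0\le i\le J$. Both sides of (9) are linear in $\psi$, so it suffices to check these functions. For the $i$th one, the sum over $j$ is at most $3\cdot2^i$. Lemma 4.3, applied with index $i$, then bounds the left side by $O(4^iX(U)+2^JY(U))$. This proves the claim.

The network has $O(A^2M)$ edges. Apply the right inequality of (7) to each horizontal edge with $w=4^J$, and to each vertical edge with $w=1$. This gives
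$$\sum_U\big(\psi_U(4^J)X(U)+2^J\psi_U(1)Y(U)\big)=O(\alpha A^2M).$$
Together with (8) and (9), it follows that $\alpha=\Omega((J+1)\log M)=\Omega(\log D\log n)$. □

For polynomially bounded $D$, Theorems 2.1 and 4.1 determine the worst-case distortion on $n$ vertices up to a constant factor. They leave open whether distortion polylogarithmic in $n$ alone is possible for unbounded $D$. The lower bound concerns only cut embeddings, so it does not exclude an $O(\log k)$-approximation for the general problem by other means.

## References

[1] M. Andrews. Hardness of buy-at-bulk network design. In *Proceedings of FOCS*, 2004.

[2] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proceedings of FOCS*, 1997.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *Proceedings of SODA*, 2001.

[4] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. In *Proceedings of STOC*, 2005.

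[5] C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. on Computing*, 39, 2010.

[6] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. In *Proceedings of ESA*, 2024.

[7] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. In *Proceedings of SODA*, 2001.

[8] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. of Computer and System Sciences*, 55, 1997.

[9] A. Ene, D. Chakrabarty, R. Krishnaswamy, and D. Panigrahi. Online buy-at-bulk network design. In *Proceedings of FOCS*, 2015.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. of Computer and System Sciences*, 69, 2004.

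[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

[12] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[13] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. In *Proceedings of STOC*, 2021.

[14] P. Indyk. A small approximately min-wise independent family of hash functions. *J. of Algorithms*, 38, 2001.

[15] M. Khan, F. Kuhn, D. Malkhi, G. Pandurangan, and K. Talwar. Efficient distributed approximation algorithms via probabilistic tree embeddings. In *Proceedings of PODC*, 2008.

[16] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[17] A. Meyerson, K. Munagala, and S. Plotkin. Cost-Distance: two metric network design. In *Proceedings of FOCS*, 2000.

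[18] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected $(1+\epsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In *Proceedings of STOC*, 2022.

[19] Trees with benefits: stochastic hop-constrained Ramsey-type embeddings with logarithmic expected distortion. arXiv:2612.11460, 2026.
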